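\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hall}{\mathsf{hall}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Model for Every Entropy:\\ Optimal Learning of Non-Hallucinating Generative Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
A useful generative model produces outputs that are both valid and varied. Wu, Grama and Szpankowski showed that if the set of facts lies in a class of VC-dimension $d$, then $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ truthful samples suffice to learn a model that has hallucination rate $\epsilon$ and is as informative as the data distribution under \emph{one} measure, fixed before training. We show that the measure need not be chosen. From the same order of samples, a single learner outputs a model that is \emph{majorized} by the data distribution. This model matches or exceeds the data in Shannon entropy, in every R\'enyi entropy and in every other Schur-concave measure at once. It also matches the out-of-sample mass, up to an unavoidable cap, and the data need not be truthful. The bound does not depend on the size of the instance space. We prove that it is optimal, even for a learner that only seeks a constant fraction of the Shannon entropy or of the out-of-sample mass. The earlier lower bounds for matching these two measures were $\Omega(d)$ and $\Omega(d/\epsilon)$.
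\end{abstract}

\section{Introduction}

A generative model can avoid false statements by repeating its training set. Any guarantee against hallucination must therefore come with a guarantee that the model has something to say. There is no agreed way to measure the latter. One user cares about Shannon entropy, another about the chance that two outputs coincide, and a third about the chance that an output is new. A model is usually trained once, before any of these users is known.

\citet{wu2024} gave a learning-theoretic framework for this tension and showed how to serve any one of these users. In this paper we show how to serve all of them with one model, and we determine the number of samples required.

The setting is as follows. Let $\X$ be an instance space, such as the set of all sentences up to a given length. We take $\X$ to be finite until Section~\ref{sec:countable}. A generative model is a distribution $p\in\Delta(\X)$, and its \emph{hallucination rate} w.r.t.\ a facts set $\cT\subseteq\X$ is
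\[
\hall(p,\cT)=p[\X\setminus\cT].
\]
A learner $\Phi$ knows a \emph{concept class} $\cC\subseteq2^{\X}$ of possible facts sets, and receives a sample $\x^n$ drawn i.i.d.\ from an unknown \emph{demonstrator} $q$. The demonstrator is \emph{faithful} to $\cT$ if $\hall(q,\cT)=0$. An \emph{information measure} is a function $I(p,\x^n)\ge0$. The three examples given by \citet{wu2024} are the Shannon entropy $H=H_1$, the R\'enyi entropies $H_\alpha(p)=\frac1{1-\alpha}\log\sum_\x p[\x]^\alpha$, and the \emph{out-of-sample mass}
\[
\out(p)=p[\X\setminus S],\qquad S:=\{\x_1,\dots,\x_n\}.
\]
Their main positive result \citep[Theorem 2]{wu2024} concerns the rule
\begin{equation}\label{eq:old}
\Phi_I(\x^n)\in\arg\max_{p\in\Delta(\X)}\{I(p,\x^n):\ \hall(p,\cT)\le\epsilon\text{ for all }\cT\in\cC\text{ with }S\subseteq\cT\}.
\end{equation}
If $\mathsf{VC}(\cC)\le d$ and $q$ is faithful to $\cT\in\cC$, then with
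\begin{equation}\label{eq:rate}
n=O\left(\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)
\end{equation}
samples, w.p.\ $\ge1-\delta$ the output has hallucination rate at most $\epsilon$ and information at least $I(q,\x^n)$. Different measures lead to different rules, and a model that is good for one measure can be useless for another. This raises our main question:
\begin{quote}
\emph{Can one non-hallucinating model be as informative as the demonstrator under all of these measures at once, and how many samples does it take?}
\end{quote}

\paragraph{Measure-specific vs.\ simultaneous learners.}
Let $\tp_k(p)=\max_{|A|\le k}p[A]$. We say $p$ is \emph{majorized} by $q$, written $p\preceq q$, if $\tp_k(p)\le\tp_k(q)$ for every $k$. A measure is \emph{Schur-concave} if $p\preceq q$ implies $I(p,\x^n)\ge I(q,\x^n)$. Every quasi-concave measure that is invariant under permuting the probabilities of $p$ is Schur-concave \citep{marshall2011}. Examples are $H_\alpha$ for all $\alpha\in[0,\infty]$, the guessing entropy, and the expected number of distinct outputs in any given number of draws. A learner serves all such measures simultaneously exactly when its output is majorized by $q$. The sample size \eqref{eq:rate} is in general far too small to estimate the numbers $\tp_k(q)$.

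Our contributions are the following.
\begin{itemize}
\item \textbf{The rate \eqref{eq:rate} is necessary, even for one measure.} Theorem~\ref{thm:lower} gives a matching lower bound for Shannon entropy, for each R\'enyi entropy of order above one, and for out-of-sample mass. It holds even if only a constant fraction of the demonstrator's information is required. \citet[Theorems 3 and 5]{wu2024} proved $\Omega(d/\epsilon)$ for out-of-sample mass when $\delta\le\epsilon$, and $\Omega(d)$ for Shannon entropy.

\item \textbf{The same rate suffices for all of these measures at once.} Our main result, Theorem~\ref{thm:main}, gives one learner whose output satisfies $\hat p\preceq q$ exactly, together with $\out(\hat p)\ge\min\{\out(q),1-|S|/|\X|\}$. The second term of the minimum cannot be dropped. No faithfulness is assumed: $\hall(\hat p,\cT)\le6\,\hall(q,\cT)+\epsilon$ for every $\cT\in\cC$.

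\item \textbf{The guarantee extends to reference models and countable spaces.} Given any reference model $\pi$, a learner can stay at least as close to $\pi$ as the demonstrator does, in every $f$-divergence at once (Theorem~\ref{thm:ref}). On countably infinite spaces, majorization holds up to any prescribed rank, with no effect on the sample size (Corollary~\ref{cor:countable}).
\end{itemize}

\paragraph{Interpretation.}
Maximizing a single measure can defeat its purpose. In Example~\ref{exm:memorize}, the rule \eqref{eq:old} for Shannon entropy almost never produces a new fact. Theorem~\ref{thm:main} excludes such behavior, and by Theorem~\ref{thm:lower} this protection costs only a constant factor in the worst-case sample size. Our results are statistical, and we make no claim of computational efficiency.

\subsection{Related work}
The closest work is \citet{wu2024}. We use their model, and the first stage of our learner is a noise-tolerant form of the feasible set in \eqref{eq:old}. \citet{kalai2024} and \citet{das2026} show that calibration and novelty, respectively, force hallucination when facts are unstructured. \citet{hanneke2018} learn valid generative models with the help of validity queries. \citet{kalavasis2026} study efficient generation when the demonstrator is uniform on the facts set. We use no queries and allow every demonstrator.

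Training once for many objectives is the theme of omniprediction \citep{gopalan2022}. Nearest in spirit, \citet{hu2025} use calibration to construct one simulator that witnesses pseudoentropy for a whole family of entropies, and we share their idea that calibration certifies an entropy inequality. Their inequalities have an additive error, and their bounds concern circuit size and grow with the alphabet. \citet{goel2006} optimize symmetric concave objectives simultaneously over a known convex set, at the loss of a logarithmic factor. Such a loss also occurs for \eqref{eq:old} (Example~\ref{exm:noflat}), and we use fresh samples to avoid it.

Several of our tools have known origins. Lemma~\ref{lem:forecast} is a relative-error form of defensive forecasting \citep{vovk2005}. It combines the minimax step of \citet{foster2021} with multiplicative weights, as in \citet{noarov2025}; see \citet{farina2026} for a use of defensive forecasting in generation. Lemma~\ref{lem:flatten} adapts the flattening operation of \citet{ho2010} and \citet{horodecki2017}. The factor two in Theorem~\ref{thm:ref} parallels the one for averaging $p$-values \citep{vovk2020}. Appendix~\ref{app:lower} adapts the coupon-collector construction from PAC learning \citep{auer2007,bousquet2020}. The main new steps are the passage from quantile calibration to exact majorization with no dependence on $|\X|$, and the missing-mass inequality of Lemma~\ref{lem:missing}.

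\section{Preliminaries}\label{sec:pre}

Logarithms are natural. We use the notation $\nu[A]$ and $\hall(\nu,\cT)$ for all nonnegative vectors $\nu\in\mathbb{R}^\X$, and take minima and maxima of vectors coordinatewise. Fix a \emph{reference model} $\pi\in\Delta(\X)$ with $\pi_{\min}:=\min_\x\pi[\x]>0$. For $t\ge0$, define
\begin{equation}\label{eq:F}
F_\nu(t)=\sum_{\x}\min\{\nu[\x],t\pi[\x]\}=\min_{g\in[0,1]^\X}\big\{\ip{\nu}{g}+t(1-\ip{\pi}{g})\big\}.
\end{equation}
The minimum is attained at $g=1\{\nu\le t\pi\}$. The quantity $F_\nu(t)$ is concave and nondecreasing in each of $\nu$ and $t$, and $F_q(t)\le\min\{t,1\}$ for a distribution $q$. For distributions $p,q$ we write $p\preceq_\pi q$ if $F_p(t)\ge F_q(t)$ for all $t\ge 0$.

\begin{fact}\label{fact:order}
If $p\preceq_\pi q$, then $D_f(p\|\pi)\le D_f(q\|\pi)$ for every convex $f$, where $D_f(p\|\pi)=\sum_\x\pi[\x]f(p[\x]/\pi[\x])$. If moreover $\pi$ is uniform, then $p\preceq q$.
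\end{fact}
\begin{proof}
For $f(z)=(z-t)_+$ we have $D_f(p\|\pi)=1-F_p(t)$. On the finitely many values of $p/\pi$ and $q/\pi$, a finite convex function equals an affine function plus a nonnegative combination of such hinges. The case $f(0)=\infty$ follows by a monotone limit. For uniform $\pi$, use $\tp_k(p)=\min_{t\ge0}\{kt/|\X|+1-F_p(t)\}$.
\end{proof}

The VC-dimension enters our upper bounds only through the following standard fact, which also holds on countable spaces.

\begin{fact}\label{fact:vc}
There is an absolute constant $C$ with the following property. Let $\mathsf{VC}(\cC)\le d$ with $d\ge1$, let $\eta,\kappa,\delta\in(0,\frac12]$, and let $\hat q$ be the empirical distribution of $m\ge C\frac{d\log(1/(\eta\kappa))+\log(1/\delta)}{\eta\kappa}$ samples from $q$. Then w.p.\ $\ge1-\delta$, for all $\cT\in\cC$,
\[
\hall(q,\cT)\le(1+\eta)\hall(\hat q,\cT)+\kappa\quad\text{and}\quad\hall(\hat q,\cT)\le(1+\eta)\hall(q,\cT)+\kappa.
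\]
\end{fact}
\begin{proof}
Let $a\ge b$ be the two rates in decreasing order. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{boucheron2005}, together with Sauer's lemma, state that w.p.\ $\ge1-\delta$ we have $a-b\le\sqrt{\xi a}$ for all $\cT$, where $\xi=\frac4m(d\log\frac{2em}{d}+\log\frac8\delta)$. Since $\sqrt{\xi a}\le\frac{\eta a}{1+\eta}+\frac{(1+\eta)\xi}{4\eta}$, we get $a\le(1+\eta)b+\xi/\eta$. The choice of $m$ gives $\xi\le\eta\kappa$.
\end{proof}

\section{Impossibility Results}\label{sec:imp}

This section shows what a simultaneous learner has to overcome and what it can hope to achieve. We start from the measure-specific requirement of \citet{wu2024}.

\begin{definition}\label{def:learn}
Let $\gamma\in[0,1)$. A learner \emph{$(\epsilon,\delta,\gamma)$-learns} $\cC$ w.r.t.\ $I$ from $n$ samples if, for every $\cT\in\cC$ and every $q$ faithful to $\cT$, w.p.\ $\ge1-\delta$ its output $\hat p$ satisfies $\hall(\hat p,\cT)\le\epsilon$ and $I(\hat p,\x^n)\ge(1-\gamma)I(q,\x^n)$.
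\end{definition}

Meeting this requirement for one measure says little about another.

\begin{example}\label{exm:memorize}
Let $\X$ be the disjoint union of $A$ and $B$, with $|A|\gg n+1/\epsilon$. Let $\cC=\{A\setminus\{a\}:a\in A\}$, which has VC-dimension one, and let $q$ be uniform on the facts set. The constraints in \eqref{eq:old} read $p[B]+p[a]\le\epsilon$ for all $a\in A\setminus S$. Some feasible model has entropy at least $\epsilon\log|B|$, and every model has $H(p)\le\log(2|A|)+p[B]\log|B|$. Hence, as $|B|\to\infty$, the entropy maximizer has $p[B]\to\epsilon$ and $p[A\setminus S]\to0$. In the limit it outputs only training points and non-facts, although $\out(q)$ is close to one. For out-of-sample mass, on the other hand, the uniform distribution on any $\lceil1/\epsilon\rceil$ points of $A\setminus S$ is a maximizer. Its entropy stays bounded as $|A|$ and $H(q)$ grow.
\end{example}

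One might try to repair this by finding a model that is majorized by \emph{every} feasible model. Doing so loses a logarithmic factor in the hallucination rate.

\begin{example}\label{exm:noflat}
Let $\epsilon=2^{-\ell}$ and $\X=\{\x_0\}\cup B_1\cup\dots\cup B_\ell$, where $B_k=\{0,1\}^k\times[M_k]$ and $|B_k|\ge2(1+\sum_{j>k}|B_j|)$. For $\sigma\in\{0,1\}^\ell$, let $\cT_\sigma$ omit the points whose first coordinate is a prefix of $\sigma$. This class has VC-dimension one. Let $q_k$ spread mass $2^k\epsilon$ uniformly on $B_k$ and put the rest on $\x_0$. Then $\hall(q_k,\cT_\sigma)=\epsilon$ for all $\sigma$, so each $q_k$ is feasible. Suppose $p\preceq q_k$ for all $k$. The complement of $B_1\cup\dots\cup B_k$ has at most $|B_k|/2$ points, so $p[B_1\cup\dots\cup B_k]\ge2^{k-1}\epsilon$. For uniform $\sigma$,
\[
\E_\sigma[\hall(p,\cT_\sigma)]=\sum_k2^{-k}p[B_k]\ge\sum_k2^{-k-1}p[B_1\cup\dots\cup B_k]\ge\frac{\epsilon}{4}\log_2\frac1\epsilon.
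\]
\end{example}

There are also limits on which measures can be combined, even when everything is a fact.

\begin{example}\label{exm:cap}
Let $\cC=\{\X\}$. Matching all the measures $I_\x(p)=p[\x]$ forces $\hat p=q$, so no learner serves \emph{all} measures at once. Next, let $|\X|\ge10n$, let $u$ be uniform on $\X$, and suppose a learner always achieves $\hat p\preceq q$ w.p.\ $\ge0.9$. When $q=u$, it must output $u$ w.p.\ $\ge0.9$. Now let $q'$ be the mixture of $u$ with a point mass at $\x_0$ of small positive weight. Under $q'$, w.p.\ $\ge0.7$ the output is $u$ and $\x_0\notin S$. On this event, $\out(\hat p)=1-|S|/|\X|<\out(q')$.
\end{example}

We now show that the sample size \eqref{eq:rate} cannot be reduced.

\begin{theorem}[The rate is necessary for a single measure]\label{thm:lower}
Fix $\gamma\in[0,1)$, and let $I$ be the out-of-sample mass or $H_\alpha$ for some $\alpha\in[1,\infty]$. There are $c,\epsilon_0>0$, depending only on $\gamma$ and $I$, such that the following holds for all $d\ge16/(1-\gamma)$, $\epsilon\le\epsilon_0$ and $\delta\le1/32$. For some class $\cC$ on a finite space with $\mathsf{VC}(\cC)\le d$, every (possibly randomized) learner that $(\epsilon,\delta,\gamma)$-learns $\cC$ w.r.t.\ $I$ from $n$ samples has
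\[
n\ge c\,\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}.
\]
\end{theorem}
\begin{proof}
Put $\beta=1-\gamma$. It suffices to give one class for each of the two terms.

\emph{The confidence term.} Let $\X=\{0,1,2\}$ and $\cT_i=\{0,i\}$ for $i=1,2$. Let $q_i$ put mass $\rho=4\epsilon/\beta$ on $i$ and the rest on $0$. Suppose the sample consists of zeros. A model $p$ with hallucination rate at most $\epsilon$ for both concepts has $p[1],p[2]\le\epsilon$. It therefore majorizes $p_\epsilon=(1-2\epsilon,\epsilon,\epsilon)$ and has no more out-of-sample mass, so $I(p)\le I(p_\epsilon)$.

Let $z\to0$ be the mass that a distribution puts outside $0$. Its information is asymptotic to $z$ for $\out$ and $H_\infty$, to $\frac{\alpha}{\alpha-1}z$ for $H_\alpha$ with $1<\alpha<\infty$, and to $z\log(1/z)$ for $H$. In each case $I(q_i)/I(p_\epsilon)\to2/\beta$ as $\epsilon\to0$. So for small $\epsilon$, every output on this sample fails for $i=1$ or for $i=2$. Thus $2\delta\ge(1-\rho)^n\ge e^{-2\rho n}$, which gives $n\ge\frac{\beta}{8\epsilon}\log\frac1{2\delta}$.

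\emph{The dimension term.} We treat entropies here and out-of-sample mass in Appendix~\ref{app:lower}. Choose a prime $r\in[\frac{\beta}{16\epsilon},\frac{\beta}{8\epsilon}]$. For small $\epsilon_0$ we have $r\ge16/\beta$. Let $\X=\mathbb{F}_r^{d-1}\times\mathbb{F}_r$. For each affine function $f:\mathbb{F}_r^{d-1}\to\mathbb{F}_r$, let $\cT_f$ be the complement of its graph, and let $q_f$ be uniform on $\cT_f$.

Among any $d+1$ points $(z_i,y_i)$, some vector $(z_i,1)$ is a linear combination of the others. Two graphs that contain the other $d$ points then agree at $z_i$, so the points are not shattered. Hence the VC-dimension is at most $d$. Since $H_\alpha\le H$, with equality at $q_f$, it is enough to consider Shannon entropy.

Fix any $p$ with $H(p)\ge\beta H(q_f)$. The right side does not depend on $f$ and is at least $\beta d\log r-\log2$. Put $\tau=r^{-\beta d/4}$, call $\x$ \emph{light} if $p[\x]\le\tau$, and let $w$ be the total mass of the light points. At most $1/\tau$ points are not light, so
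\[
H(p)\le\log2+\log(1/\tau)+wd\log r,\qquad\text{whence}\qquad w\ge\frac{3\beta}4-\frac2d\ge\frac\beta2.
\]
Draw $f$ uniformly, and let $Y$ be the mass of the light points on its graph. Each point lies on the graph w.p.\ $1/r$, and for two distinct points these events are independent or disjoint. Thus $\E Y=w/r$ and $\mathrm{Var}(Y)\le\tau w/r$. Since $w/(2r)\ge2\epsilon$, Chebyshev's inequality gives
\[
\mathrm{Pr}_f[\hall(p,\cT_f)\le\epsilon]\le\mathrm{Pr}_f[Y\le w/(2r)]\le 8r\tau/\beta.
\]
So any fixed model meets both conditions of Definition~\ref{def:learn} for at most a fraction $8r\tau/\beta$ of the functions $f$. Every sequence $\x^n$ has probability at most $(1-1/r)^{-n}|\X|^{-n}$ under every $q_f$. Summing over sequences and averaging over $f$, we obtain
\[
\tfrac12\le1-\delta\le(1-1/r)^{-n}\cdot8r\tau/\beta\le\tfrac12\,e^{2n/r}\,r^{2-\beta d/4}.
\]
As $\beta d\ge16$, this yields $n\ge\frac{\beta}{16}dr\log r=\Omega(d\log(1/\epsilon)/\epsilon)$.
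\end{proof}

\section{Simultaneous Non-Hallucinating Learning via Calibration}\label{sec:upper}

Our main theorem attains the sample size of Theorem~\ref{thm:lower} and the cap of Example~\ref{exm:cap} with one learner.

\begin{theorem}[One model for every entropy]\label{thm:main}
Let $\X$ be finite, let $\mathsf{VC}(\cC)\le d$ with $d\ge1$, and let $\epsilon,\delta\in(0,\frac12]$. There is a deterministic learner using
\[
n=O\left(\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}\right)
\]
samples, where $n$ depends only on $d,\epsilon,\delta$, such that for \emph{every} $q\in\Delta(\X)$, w.p.\ $\ge1-\delta$ its output $\hat p$ satisfies:
\begin{itemize}
\item[1.] $\hall(\hat p,\cT)\le6\,\hall(q,\cT)+\epsilon$ for all $\cT\in\cC$;
\item[2.] $\hat p\preceq q$, that is, $I(\hat p,\x^n)\ge I(q,\x^n)$ for all Schur-concave $I$;
\item[3.] $\out(\hat p)\ge\min\{\out(q),\,1-|S|/|\X|\}$.
\end{itemize}
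\end{theorem}

For a faithful demonstrator, condition 1 says that the hallucination rate is at most $\epsilon$.

The learner uses half of the sample to build a convex set $K$ of safe models that contains $q$. By Example~\ref{exm:noflat}, it cannot afford to be majorized by every member of $K$. Instead, it forecasts the other half of the sample one point at a time, using members of $K$. It chooses the forecasts so that, on average, $q$ puts little mass on the points they rank as least likely. This bounds how spread out $q$ can be. The average forecast is then scaled up and flattened. We carry this out in Section~\ref{sec:schur} and add condition 3 in Section~\ref{sec:out}.

\subsection{The Schur-concave case}\label{sec:schur}

We work with a general reference model, such as a pretrained model that is to be fine-tuned. By Fact~\ref{fact:order}, the relation $\hat p\preceq_\pi q$ controls all $f$-divergences from $\pi$.

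\begin{theorem}\label{thm:ref}
Let $\cC,d,\epsilon,\delta$ be as in Theorem~\ref{thm:main}, let $\eta\in(0,\frac12]$, and let $\pi$ be a reference model. In each of the following cases there is a deterministic learner such that, for every $q$, w.p.\ $\ge1-\delta$ we have $\hat p\preceq_\pi q$ and $\hall(\hat p,\cT)\le R\cdot\hall(q,\cT)+\epsilon$ for all $\cT\in\cC$:
\begin{itemize}
\item[(a)] $R=2+\eta$ and $n=O\big(\frac{d\log(1/(\eta\epsilon))+\log(1/\delta)}{\eta\epsilon}\big)$;
\item[(b)] $R=1+\eta$ and $n=O\big(\frac{d\log(1/(\eta\epsilon))+\log(1/\delta)+\log\log(e/\pi_{\min})}{\eta\epsilon}\big)$.
\end{itemize}
\end{theorem}

The proof uses two lemmas. The first finds forecasts that pass finitely many tests, where each test may depend on the forecast in an arbitrary way.

\begin{lemma}\label{lem:forecast}
Let $K\subseteq\Delta(\X)$ be nonempty, compact and convex, let $g_1,\dots,g_J:K\to[0,1]^\X$ be any maps, and let $\eta\in(0,1]$. There is a deterministic rule that maps $m$ samples to a finitely supported distribution $\Lambda$ on $K$ such that, for every demonstrator $q\in K$, w.p.\ $\ge1-\delta$,
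\[
\E_{\mu\sim\Lambda}\ip{q}{g_j(\mu)}\le(1+\eta)\,\E_{\mu\sim\Lambda}\ip{\mu}{g_j(\mu)}+\frac{16\log(2eJ/\delta)}{\eta m}\qquad\text{for all }j\le J.
\]
\end{lemma}
\begin{proof}
We first claim that for every map $h:K\to\mathbb{R}^\X$ there is a finitely supported distribution $\Lambda'$ on $K$ with
\begin{equation}\label{eq:minimax}
\E_{\mu\sim\Lambda'}\ip{q'-\mu}{h(\mu)}\le1/m\qquad\text{for all }q'\in K.
\end{equation}
For each $\mu\in K$, the set $\{q'\in K:\ip{q'-\mu}{h(\mu)}<1/m\}$ is relatively open and contains $\mu$. Finitely many of these sets cover $K$. The left side of \eqref{eq:minimax} is affine in $q'$ and in $\Lambda'$. The claim follows from the minimax theorem, applied to $K$ and the distributions on the corresponding finite set of points $\mu$.

Put $\theta=\eta/5$ and $w_{j,0}=1$, and write $W_i=\sum_jw_{j,i}$. In round $i=1,\dots,m$, choose $\Lambda_i$ satisfying \eqref{eq:minimax} for $h=\sum_jw_{j,i-1}g_j/W_{i-1}$. Then read $\x_i$ and set
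\[
G_{j,i}=\E_{\Lambda_i}g_j(\mu),\qquad r_{j,i}=\E_{\Lambda_i}\ip{\mu}{g_j(\mu)},\qquad w_{j,i}=w_{j,i-1}\big(1+\theta(G_{j,i}[\x_i]-r_{j,i})\big).
\]
The output is $\Lambda=\frac1m\sum_i\Lambda_i$. Let $\ell=\log(2eJ/\delta)$ and
\[
A_j=\sum_i\ip{q}{G_{j,i}},\qquad Y_j=\sum_iG_{j,i}[\x_i],\qquad B_j=\sum_ir_{j,i}.
\]
By \eqref{eq:minimax} with $q'=q$, we have $\E[W_i\mid\x^{i-1}]\le(1+1/m)W_{i-1}$, so $\E W_m\le eJ$. By Markov's inequality, w.p.\ $\ge1-\delta/2$ we have $\log w_{j,m}\le\ell$ for all $j$. Now $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, and $(y-r)^2\le y+r$ for $y,r\in[0,1]$. Hence
\[
(1-\theta)Y_j\le(1+\theta)B_j+\ell/\theta.
\]
Next, $e^{-\theta y}\le1-\theta(1-\theta)y$ for $y\in[0,1]$, and $G_{j,i}$ is determined by $\x^{i-1}$. Conditioning round by round gives $\E\exp(\theta(1-\theta)A_j-\theta Y_j)\le1$. So w.p.\ $\ge1-\delta/2$, for all $j$,
\[
(1-\theta)A_j\le Y_j+\ell/\theta.
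\]
Together these give $(1-\theta)^2A_j\le(1+\theta)B_j+2\ell/\theta$. Since $\theta\le\frac15$, we have $\frac{1+\theta}{(1-\theta)^2}\le1+\eta$ and $\frac{2}{\theta(1-\theta)^2}\le\frac{16}\eta$. Dividing by $m$ proves the lemma.
\end{proof}

The second lemma turns approximate domination by a vector into exact domination by a distribution.

\begin{lemma}\label{lem:flatten}
Let $\nu\ge0$ have total mass at least one, and let $\zeta>0$. There is $p\in\Delta(\X)$ with $p[A]\le\nu[A]+\zeta$ for all $A\subseteq\X$, such that $p\preceq_\pi q$ for every distribution $q$ with $F_q\le F_\nu+\zeta$.
\end{lemma}
\begin{proof}
By continuity, choose $s$ with $\sum_\x(s\pi[\x]-\nu[\x])_+=\zeta$, and put $\nu'=\max\{\nu,s\pi\}$. Then $F_{\nu'}(t)=t$ for $t\le s$, and $F_{\nu'}(t)=F_\nu(t)+\zeta$ for $t\ge s$. In both ranges $F_{\nu'}(t)\ge F_q(t)$. Now choose $\tau$ with $F_{\nu'}(\tau)=1$, and put $p=\min\{\nu',\tau\pi\}$. This is a distribution with $p\le\nu'$, and
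\begin{equation}\label{eq:trunc}
F_p(t)=F_{\nu'}(\min\{t,\tau\})=\min\{F_{\nu'}(t),1\}.
\end{equation}
Hence $F_p\ge F_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
Let $\kappa=\epsilon/20$ and $n=2m$, where $m$ is a sufficiently large constant multiple of the stated bound. Let $\hat q$ be the empirical distribution of the first $m$ samples, and define
\[
b_\cT=(1+\eta)\hall(\hat q,\cT)+\kappa,\qquad K=\{\mu\in\Delta(\X):\hall(\mu,\cT)\le b_\cT\text{ for all }\cT\in\cC\}.
\]
The set $K$ is compact and convex, and it contains $\hat q$. By Fact~\ref{fact:vc}, w.p.\ $\ge1-\delta/3$,
\begin{equation}\label{eq:good}
q\in K\qquad\text{and}\qquad b_\cT\le(1+\eta)^2\hall(q,\cT)+3\kappa\quad\text{for all }\cT\in\cC.
\end{equation}
Apply Lemma~\ref{lem:forecast} to the remaining $m$ samples, with confidence parameter $\delta/3$ and the tests given below, and let $\bar\mu=\E_{\mu\sim\Lambda}\mu\in K$. In both cases, the choice of $m$ makes the additive term of that lemma at most $\kappa/2$, and $2/m\le\kappa/2$. Put $\lambda=2(1+\eta)$ in case (a) and $\lambda=1+\eta$ in case (b). We claim that \eqref{eq:good} and the conclusion of Lemma~\ref{lem:forecast} imply
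\begin{equation}\label{eq:claim}
F_q(t)\le F_{\lambda\bar\mu}(t)+2\kappa\qquad\text{for all }t\ge0.
\end{equation}

\emph{Case (a).} For $a\in[0,1]$, define the Lorenz curve
\[
L_\nu(a)=\min\{\ip{\nu}{g}:g\in[0,1]^\X,\ \ip{\pi}{g}\ge a\}.
\]
It is concave and positively homogeneous in $\nu$. For $j=1,\dots,m$, take the test
\[
g_j(\mu)\in\arg\max\{\ip{\pi}{g}:g\in[0,1]^\X,\ \ip{\mu}{g}\le j/m\}.
\]
These tests are indexed by quantiles of the forecast, so their number does not depend on $\X$ or $\pi$.

Fix $a$ and write $y=L_q(a)$. For $u\in[0,1]$, choose $j$ with $u\le j/m\le u+1/m$. If $L_\mu(a)\le u$, then the minimizer defining $L_\mu(a)$ is feasible in the definition of $g_j(\mu)$. In that case $\ip{\pi}{g_j(\mu)}\ge a$, and therefore $\ip{q}{g_j(\mu)}\ge y$. It follows that
\[
y\cdot\mathrm{Pr}_{\mu\sim\Lambda}[L_\mu(a)\le u]\le\E_{\mu\sim\Lambda}\ip{q}{g_j(\mu)}\le(1+\eta)\frac jm+\frac\kappa2\le(1+\eta)u+\kappa.
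\]
If $y>\kappa$, concavity and integration of this tail bound give
\[
L_{\bar\mu}(a)\ge\E_{\mu\sim\Lambda}L_\mu(a)\ge\int_0^{\frac{y-\kappa}{1+\eta}}\frac{y-\kappa-(1+\eta)u}{y}\,du=\frac{(y-\kappa)^2}{2(1+\eta)y}\ge\frac{y-2\kappa}{\lambda}.
\]
Hence $L_q(a)\le L_{\lambda\bar\mu}(a)+2\kappa$, which is also true when $y\le\kappa$.

Now fix $t$. Let $g$ attain the minimum in \eqref{eq:F} for $\lambda\bar\mu$, and put $a=\ip{\pi}{g}$. Substituting the minimizer for $L_q(a)$ into \eqref{eq:F}, we get
\[
F_q(t)\le L_q(a)+t(1-a)\le\ip{\lambda\bar\mu}{g}+2\kappa+t(1-a)=F_{\lambda\bar\mu}(t)+2\kappa.
\]

\emph{Case (b).} Let $t_j=\kappa(1+\kappa)^{j-1}$, and let $J$ be the first index with $t_J\ge1/\pi_{\min}$. Then $\log J=O(\log(1/\kappa)+\log\log(e/\pi_{\min}))$. Take $g_j(\mu)=1\{\lambda\mu\le t_j\pi\}$ for $j\le J$. By \eqref{eq:F}, Lemma~\ref{lem:forecast} and concavity,
\[
F_q(t_j)\le\E_{\mu\sim\Lambda}\big[\ip{q}{g_j(\mu)}+t_j(1-\ip{\pi}{g_j(\mu)})\big]\le\E_{\mu\sim\Lambda}F_{\lambda\mu}(t_j)+\kappa\le F_{\lambda\bar\mu}(t_j)+\kappa.
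\]
For $t\in[t_j,t_{j+1}]$, concavity and $F_q(0)=0$ give $F_q(t)\le(1+\kappa)F_q(t_j)\le F_q(t_j)+\kappa$. Also, $F_q(t)\le\kappa$ for $t\le t_1$, and $F_q(t)=F_q(t_J)=1$ for $t\ge t_J$. Since $F_{\lambda\bar\mu}$ is nondecreasing, \eqref{eq:claim} follows.

In both cases, the learner outputs the distribution $\hat p$ of Lemma~\ref{lem:flatten} for $\nu=\lambda\bar\mu$ and $\zeta=2\kappa$. On every sample,
\begin{equation}\label{eq:budget}
\hall(\hat p,\cT)\le\lambda b_\cT+2\kappa\qquad\text{for all }\cT\in\cC.
\end{equation}
The statements \eqref{eq:good} and \eqref{eq:claim} hold together w.p.\ $\ge1-2\delta/3$. On this event, $\hat p\preceq_\pi q$ and $\hall(\hat p,\cT)\le\lambda(1+\eta)^2\hall(q,\cT)+11\kappa$. Running the construction with $\eta/10$ in place of $\eta$ gives the stated values of $R$.
\end{proof}

\subsection{The out-of-sample case}\label{sec:out}

Mixing in a model of large out-of-sample mass could destroy majorization. Adding mass and then truncating the largest probabilities preserves it, by \eqref{eq:trunc}. The next lemma shows that enough of the added mass survives the truncation.

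\begin{lemma}\label{lem:missing}
For every $q\in\Delta(\X)$ and $n\ge1$, w.p.\ $\ge1-\delta$ over $\x^n\sim q$,
\[
\sum_{\x\notin S}\min\Big\{3q[\x],\frac{q[S]}{|S|}\Big\}\ \ge\ \out(q)-\frac{\log(3e^2n^{3/2}/\delta)}{n}.
\]
\end{lemma}
\begin{proof}
For $s>0$, let $c_s=1/(e^s-1)$. We first show that for all $z\ge0$,
\begin{equation}\label{eq:scalar}
(1-e^{-z})\,e^{c_s(s-z)}\le1-e^{-\min\{3z,s\}}.
\end{equation}
If $s\le3z$, this is the tangent inequality at $s$ for the concave function $z\mapsto\log(1-e^{-z})$, whose derivative at $s$ is $c_s$. If $s>3z$, then $sc_s\le e^{-s/2}\le e^{-3z/2}\le1$, so
\[
e^{c_s(s-z)}\le1+2sc_s\le1+2e^{-3z/2}\le1+e^{-z}+e^{-2z}.
\]
Multiplying by $1-e^{-z}$ gives \eqref{eq:scalar}.

Put $z_\x=nq[\x]$ and
\[
D(s)=\sum_{\x\notin S}\big(z_\x-\min\{3z_\x,s\}\big),\qquad Z(s)=D(s)+c_s\sum_{\x\in S}(s-z_\x).
\]
Suppose first that the sample size is Poisson with mean $n$. Then the events $\{\x\notin S\}$ are independent and have probabilities $e^{-z_\x}$. By \eqref{eq:scalar},
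\[
\E e^{Z(s)}=\prod_\x\Big[(1-e^{-z_\x})e^{c_s(s-z_\x)}+e^{-\min\{3z_\x,s\}}\Big]\le1.
\]
The Poisson variable equals $n$ w.p.\ at least $1/(e\sqrt n)$. So for exactly $n$ samples, $\E e^{Z(s)}\le e\sqrt n$.

The function $\Gamma(s)=\sum_{\x\in\X}\min\{3z_\x,s\}$ does not depend on the sample. It increases continuously from $0$ to $3n$ on $[0,3\max_\x z_\x]$. Let $s_j$ be the point of this interval with $\Gamma(s_j)=j$, for $j=0,\dots,3n$. By Markov's inequality and a union bound, w.p.\ $\ge1-\delta$ we have $Z(s_j)\le\log(3en^{3/2}/\delta)$ for all $j\ge1$.

Let $s^*=nq[S]/|S|$. It lies in $(0,\max_\x z_\x]$, so $s_{j-1}<s^*\le s_j$ for some $j\ge1$. Then $\sum_{\x\in S}(s_j-z_\x)\ge0$, and hence
\[
D(s^*)\le D(s_j)+\Gamma(s_j)-\Gamma(s^*)\le Z(s_j)+1\le\log(3e^2n^{3/2}/\delta).
\]
Dividing by $n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the construction of case (a) above with uniform $\pi$, $\eta=1/20$ and $\kappa=\epsilon/20$, so that $\lambda=2.1$. Call its output $p_0$. The learner returns
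\begin{equation}\label{eq:final}
\hat p\in\arg\max_{p\in\Delta(\X)}\big\{\out(p):\ p\preceq p_0,\ \ \hall(p,\cT)\le5.1\,b_\cT+3\kappa\text{ for all }\cT\in\cC\big\},
\end{equation}
where $\out$ refers to all $n$ samples. The feasible set is compact, and it contains $p_0$ by \eqref{eq:budget}. For a large enough constant in $n$, the error term of Lemma~\ref{lem:missing} at confidence parameter $\delta/3$ is at most $\kappa$. So w.p.\ $\ge1-\delta$ we have \eqref{eq:good}, $p_0\preceq q$, and
\begin{equation}\label{eq:miss}
\kappa+\sum_{\x\notin S}\min\{3q[\x],q[S]/|S|\}\ge\out(q).
\end{equation}
Assume these hold. Condition 1 follows from \eqref{eq:good}, since $5.1\cdot1.05^2<6$ and $18.3\kappa<\epsilon$. Condition 2 follows from $\hat p\preceq p_0\preceq q$.

For condition 3 we may assume $S\ne\X$, and it suffices to exhibit one feasible $p$ that satisfies it. This $p$ is used only in the analysis, so it may depend on $q$. Let $\nu=\max\{p_0,3q\}$, and choose $s$ with $\sum_{\x\notin S}(s-\nu[\x])_+=\kappa$. Let $\nu'$ equal $\nu$ on $S$ and $\max\{\nu,s\}$ outside $S$. Choose $\tau$ so that $p=\min\{\nu',\tau\}$ has mass one. Necessarily $\tau\ge1/|\X|$.

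As in \eqref{eq:trunc}, $F_p=\min\{F_{\nu'},1\}\ge F_{p_0}$, so $p\preceq p_0$. By \eqref{eq:budget} and $q\in K$,
\[
\hall(p,\cT)\le\hall(p_0,\cT)+3\,\hall(q,\cT)+\kappa\le5.1\,b_\cT+3\kappa.
\]
Thus $p$ is feasible. There are three cases.
\begin{itemize}
\item If $\tau\le q[S]/|S|$, then $p[S]\le q[S]$, so $\out(p)\ge\out(q)$.
\item If $\tau\le s$, then $\out(p)=\tau(|\X|-|S|)\ge1-|S|/|\X|$.
\item Otherwise, $\out(p)=\kappa+\sum_{\x\notin S}\min\{\nu[\x],\tau\}\ge\out(q)$ by \eqref{eq:miss}.
\end{itemize}
In each case condition 3 holds.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:main} together show that, for $d\ge16$ and small $\epsilon,\delta$, the worst-case sample complexity of simultaneous learning is $\Theta((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$. This is the same as for Shannon entropy alone, or for out-of-sample mass alone.

\subsection{The countable case}\label{sec:countable}

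On an infinite space, majorization at \emph{all} ranks is impossible even for $\cC=\{\X\}$. To see this, let $p$ be the output on the sample $(\x_0,\dots,\x_0)$, fix $\rho\ll1/n$, and choose $k$ with $\tp_k(p)>1-\rho/2$. Let $q$ put mass $1-\rho$ on $\x_0$ and spread the rest uniformly on $2k$ other points. Then $q$ produces this sample with high probability, yet $\tp_k(q)\le1-\rho/2$. However, any prescribed range of ranks can be handled, and the cap in condition 3 disappears.

\begin{corollary}\label{cor:countable}
Let $\X$ be countably infinite, let $\cC,d,\epsilon,\delta$ be as in Theorem~\ref{thm:main}, and let $M\in\mathbb{N}$. There is a learner with sample size \eqref{eq:rate}, independent of $M$, such that for every $q$, w.p.\ $\ge1-\delta$, condition 1 of Theorem~\ref{thm:main} holds, $\tp_k(\hat p)\le\tp_k(q)$ for all $k\le M$, and $\out(\hat p)\ge\out(q)$.
\end{corollary}
\begin{proof}
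Identify $\X$ with $\{1,2,\dots\}$. Let $\Phi_N$ be the learner \eqref{eq:final} for the restriction of $\cC$ to $[N]$. All these learners use the same $n$. Given a sample, write $v(p)=(\tp_1(p),\dots,\tp_M(p),p[S])$. Each coordinate of $v$ is convex in $p$, and the inequalities below are coordinatewise. There are countably many samples. By a diagonal argument, there is a subsequence of values of $N$ along which $v(\Phi_N(\x^n))$ converges to a limit $v^*(\x^n)$ for every $\x^n$.

Given $\x^n$, put $\zeta=\epsilon\delta2^{-\x_1}$, and choose $N\ge\max S$ with $v(\Phi_N(\x^n))\le v^*(\x^n)+\zeta$. Output $\hat p=(1-\epsilon)\Phi_N(\x^n)+\epsilon u$, where $u$ is uniform on $\lceil M/\zeta\rceil$ points outside $S$. Then $v(\hat p)\le(1-\epsilon)v^*(\x^n)+\zeta$.

Let $q_N$ be $q$ conditioned on $[N]$. By Theorem~\ref{thm:main}, the event $v(\Phi_N(\x^n))\le v(q_N)+n/N$ has probability at least $1-\delta$ under $q_N$. Since $q_N\to q$ in total variation, it has probability at least $1-\delta-o(1)$ under $q$. By the reverse Fatou lemma, w.p.\ $\ge1-\delta$ it occurs for infinitely many $N$ in the subsequence, and then $v^*(\x^n)\le v(q)$.

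Moreover, w.p.\ $\ge1-\delta$ we have $q[\x_1]\ge\delta2^{-\x_1}$, and then every coordinate of $v(q)$ is at least $\zeta/\epsilon$. On these two events, $v(\hat p)\le v(q)$.

Finally, the numbers $b_\cT$ in \eqref{eq:final} do not depend on $N$. Fact~\ref{fact:vc} on $\X$ therefore gives $\hall(\hat p,\cT)\le6\,\hall(q,\cT)+2\epsilon$ for all $\cT\in\cC$, w.p.\ $\ge1-\delta$. Replacing $(\epsilon,\delta)$ by $(\epsilon/2,\delta/3)$ completes the proof.
\end{proof}

\section{Conclusion and Discussion}
We showed that a non-hallucinating learner does not have to commit to a notion of entropy. One model matches the demonstrator in all Schur-concave measures and, up to a necessary cap, in out-of-sample mass. Its sample size is, up to a constant, what the worst case already demands for Shannon entropy alone. For a single prescribed measure outside this family, the rule \eqref{eq:old} still applies, and by Example~\ref{exm:cap} no learner covers every measure at once.

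Two questions remain. For unfaithful demonstrators, we do not know whether the factor $1+\eta$ of Theorem~\ref{thm:ref}(b) can be attained without the $\log\log(e/\pi_{\min})$ term. It would also be useful to identify concept classes and reference models for which the forecasting and flattening steps can be carried out without enumerating $\X$.

\appendix
\section{The Lower Bound for Out-of-Sample Mass}\label{app:lower}

We complete the proof of Theorem~\ref{thm:lower} by establishing the dimension term for $I=\out$. This measure depends on the sample, so a learner for $n$ samples need not yield one for more samples. We therefore build one class that contains a hard instance for every sample size below the bound.

\begin{proof}
Let $k=d-1$ and $M_0=\lfloor\beta k/(9\epsilon)\rfloor$. For small $\epsilon_0$ we have $M_0\ge16k$. Take $\X=[M_0+k]$ and
\[
\cC=\big\{[M+k]\setminus D:\ 1\le M\le M_0,\ D\subseteq[M+k],\ |D|=k\big\}.
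\]
Among any $k+2$ points, no concept contains the largest and omits all the others. Hence $\mathsf{VC}(\cC)\le d$.

Suppose $n\le\frac{M_0}2\log\frac{M_0}{8k}$, and put $\phi(M)=M(1-1/M)^n$. Then $\phi(1)\le1$ and $\phi(M_0)\ge M_0e^{-2n/M_0}\ge8k$. Also, $\phi'(M)=\mathrm{Pr}[\mathrm{Bin}(n,1/M)\le1]\in[0,1]$. So some integer $M\le M_0$ has $8k\le\phi(M)\le9k$. Fix this $M$, draw $D$ uniformly among the $k$-subsets of $[M+k]$, and let $q$ be uniform on $\cT=[M+k]\setminus D$.

The number of unseen facts, $V=M-|S|$, is a sum of negatively correlated indicators and has mean $\phi(M)$. Its variance is therefore at most $9k$. By Chebyshev's inequality, $2k\le V\le15k$ w.p.\ $\ge3/4$.

Condition on such a sample and on the learner's output $p$. The set $D$ is then a uniform $k$-subset of $U=[M+k]\setminus S$, and $|U|\le16k$. If $\out(p)<\beta V/M$, the learner fails for every $D$. Otherwise,
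\[
p[\X\setminus S]\ge2\beta k/M_0\ge18\epsilon.
\]
Cover $U$ by sixteen $k$-subsets of $U$, and apply a uniformly random permutation of $U$ to them. This gives sets $D_1,\dots,D_{16}$, each distributed as $D$. The complements of the sixteen concepts $[M+k]\setminus D_i$ cover $\X\setminus S$, so $p$ has hallucination rate above $\epsilon$ for at least one of them. By a union bound, $\hall(p,\cT)>\epsilon$ with conditional probability at least $1/16$.

The failure probability, averaged over $D$, is thus at least $3/64>\delta$. Hence a successful learner needs $n>\frac{M_0}2\log\frac{M_0}{8k}=\Omega(d\log(1/\epsilon)/\epsilon)$.
\end{proof}

\end{document}
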